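\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avg}{\frac1T\sum_{t<T}}

\title{Does a Minimax Learner Pay for an Overfitted Maximizer?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax learners are often trained by letting the maximizer take many steps, or play a best response (GDMax), between two steps of the minimizer. Without strong concavity such a maximizer can overfit badly, and existing stability analyses give no guarantee. This has been read as an argument for simultaneous gradient descent-ascent (GDA). We prove that, for smooth losses that are concave in the maximization variable, the overfitting of the maximizer does not reach the minimizer. On bounded convex-concave problems, GDMax attains the optimal dimension-free population primal gap $O(n^{-1/2})$ from $n$ samples, whichever best responses it selects. So does multi-step GDA, for any number of ascent steps. We also determine the whole learning curve: after $T$ steps of size $\eta$, the worst-case primal gap of GDMax has order $\min\{1,\frac1{\eta T}+\frac{\eta T}{n}+\eta\sqrt T\}$. For GDA with $\eta\le T^{-1/2}$ the order is the same without the last term. In the worst case, therefore, simultaneous training saves iterations but not samples. Finally, we bound the generalization error of the primal gap of GDMax on nonconvex-concave problems. The key step is to show that the maximizer's gradients on the training points are stable even when its parameters are not.
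\end{abstract}

\section{Introduction}

Many learning tasks, including the training of generative adversarial networks (GANs) \cite{gan}, take the form
\[
\min_{w\in W}\max_{\theta\in\Theta}\ \E_{z\sim P_z}f(w,\theta;z),
\]
where $P_z$ is known only through $n$ samples. One must decide how far to train the maximizer between updates of the minimizer. GDA gives it one step, multi-step GDA gives it $K$ steps, and GDMax solves the empirical inner problem.

Existing generalization theory favors the first choice. Farnia and Ozdaglar \cite{FO} argued that simultaneous training generalizes better on nonconvex problems. Ozdaglar, Pattathil, Zhang and Zhang \cite{OPZZ} proposed the \emph{primal gap} as the metric for such comparisons, and bounded its generalization error for stable learners without assuming strong concavity. Their bound applies to GDA. For GDMax they obtained no vanishing stability bound, and they gave an example with constant generalization error.

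There is good reason for concern. An empirical best response is an unregularized empirical risk maximizer, which in high dimension can be unstable and far from optimal on the population \cite{SSSS,Feldman}. GDMax computes every descent direction against such a response, always on the same data. This leads to the question:
\begin{center}
\emph{Does the minimizer pay for the overfitting of the maximizer?}
\end{center}
For smooth concave inner problems of bounded capacity, we show that the worst-case price is only a smaller descent stepsize.

\paragraph{Contributions.}
First, we prove that the minimizer is stable however long the maximizer is trained (Theorem~\ref{thm:stab}). Second, we show that GDMax and multi-step GDA attain the optimal rate $n^{-1/2}$ on convex-concave problems (Theorem~\ref{thm:cc}). We use no strong concavity, regularization or sample splitting, and we do not interchange maximization and expectation. To our knowledge, no vanishing dimension-free bound was known for GDMax in this setting. Third, we obtain a generalization bound in the nonconvex-concave case (Theorem~\ref{thm:nc}). Finally, we prove matching lower bounds in the convex-concave case (Theorem~\ref{thm:exact}), which identify the worst-case advantage of GDA over GDMax. Table~\ref{tab} summarizes the results.

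\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Reference & Assumption & Learner & Metric & Rate\\
\midrule
\cite{OPZZ} & NC-C & any $\epsilon$-stable learner & $\zeta^{PG}_{gen}$ & $O(\sqrt\epsilon+\epsilon+n^{-1/2})$\\
\cite{OPZZ} & C-C & proximal point & $\Delta$ & $O(n^{-1/3})$\\
\cite{BGM} & C-C & recursive regularization & $\Delta$ & $\tilde O(n^{-1/2})$\\
\midrule
Theorem~\ref{thm:cc} & C-C & GDMax, $K$-step GDA & $\Delta$ & $O(n^{-1/2})$\\
Theorem~\ref{thm:nc} & NC-C & GDMax, $K$-step GDA & $\zeta^{PG}_{gen}$ & $O(e^{\rho\eta T}\cE)$\\
Theorem~\ref{thm:exact} & C-C & GDMax & $\Delta$ & $\asymp\min\{1,\frac1{\eta T}+\frac{\eta T}n+\eta\sqrt T\}$\\
\bottomrule
\end{tabular}
\caption{Dimension-free bounds without strong concavity. C-C is convex-concave and NC-C is nonconvex-concave. The population primal gap is $\Delta$, its generalization error is $\zeta^{PG}_{gen}$, and $\cE$ is defined in \eqref{eq:E}. The second and third rows also hold for the primal-dual risk, and the third does not need smoothness.}
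\label{tab}
\end{table}

\subsection{Related work}

\paragraph{Algorithms for minimax optimization.}
The convergence of GDMax and of multi-step and two-timescale GDA is studied in \cite{JNJ,Nouiehed,LJJ}. These results do not address the reuse of a finite sample. On convex-concave problems, the population rate $n^{-1/2}$ is attained by one-pass stochastic GDA \cite{NJLS}, and up to logarithms by recursive regularization on disjoint batches \cite{BGM}. Both methods restrain the maximizer.

\paragraph{Generalization of minimax learners.}
Stability bounds for empirical saddle points and for simultaneous methods appear in \cite{ZHWZ,FO,LYYY,ZHZH,ZLY}. Bounds for GDMax under strong concavity, and for a proximal variant on convex-concave problems, are stated in \cite{FO}. As recorded in \cite[Appendix A]{OPZZ}, the passage there from stability to primal risk requires strong concavity or the interchange of maximization and expectation. We take from \cite{OPZZ} the primal gap, the capacities, and the idea of using an auxiliary maximizer in the analysis.

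\paragraph{Stochastic convex optimization.}
The expression $\eta\sqrt T+\eta T/n$ is the stability of gradient descent on an \emph{average} of nonsmooth convex losses \cite{BFGT}. That analysis does not cover GDMax, where one sample can change the descent direction by a constant. Lei \cite{Lei} showed that uniformly stable gradients generalize. Our Lemma~\ref{lem:conc} adapts that second-moment argument (see also \cite{BKZ}) to gradients that are stable only on the training points. Our lower bound $\eta\sqrt T$ carries the mechanism of \cite{SSSS,BFGT,AKL} over to smooth games. Burla and Livni \cite{BL} gave nonsmooth minimization problems on which all empirical minimizers of accuracy $\asymp n^{-3/2}$ fail. Proposition~\ref{prop:all} is a counterpart for bilinear games, with a different construction and the threshold $n^{-1}$.

\section{Preliminaries}

\subsection{Problem formulation}

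Let $S=(z_1,\dots,z_n)$ be drawn i.i.d.\ from $P_z$. Put $r(w,\theta)=\E_zf(w,\theta;z)$ and $r_S(w,\theta)=\frac1n\sum_if(w,\theta;z_i)$. The primal risks are $r(w)=\max_{\theta\in\Theta}r(w,\theta)$ and $r_S(w)=\max_{\theta\in\Theta}r_S(w,\theta)$. The primal gaps are
\[
\Delta(w)=r(w)-\min_{w'\in W}r(w'),\qquad \Delta_S(w)=r_S(w)-\min_{w'\in W}r_S(w').
\]
For a learner with output $\hat w$, the two generalization errors are $\zeta^P_{gen}=\E[r(\hat w)-r_S(\hat w)]$ and $\zeta^{PG}_{gen}=\E[\Delta(\hat w)-\Delta_S(\hat w)]$. Norms are Euclidean, and all maps are assumed measurable.

\begin{Assumption}\label{as}
The sets $W\subset\R^{d_1}$ and $\Theta\subset\R^{d_2}$ are compact and convex and contain $0$, with $\|w\|\le M$ on $W$ and $\|\theta\|\le R$ on $\Theta$. For every $z$:
\begin{enumerate}
\item on $W\times\R^{d_2}$, the loss $f(\cdot,\cdot;z)$ is concave in $\theta$ and has an $\ell$-Lipschitz gradient;
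\item on $W\times\Theta$, we have $\|\nabla f\|\le L$, and $f+\frac\rho2\|w\|^2$ is convex in $w$, where $0\le\rho\le\ell$.
\end{enumerate}
\end{Assumption}

One may always take $\rho=\ell$, and $\rho=0$ is the convex-concave case. Unlike \cite{OPZZ}, we ask for concavity and smoothness for all $\theta\in\R^{d_2}$. We write $G=L+\ell R$.

\subsection{Algorithms}

All learners start at $(w_0,\theta_0)=(0,0)$. For $t=0,\dots,T-1$, the following two learners first compute $\theta_{t+1}\in\Theta$ and then take the projected step
\[
w_{t+1}=P_W\big(w_t-\eta\nabla_wr_S(w_t,\theta_{t+1})\big).
\]
\begin{itemize}
\item \textbf{GDMax} takes any $\theta_{t+1}$ with $r_S(w_t,\theta_{t+1})\ge r_S(w_t)-\eta G^2$. The choice may be randomized and may depend on $S$ in any way. We call GDMax \emph{exact} if it always selects a maximizer. We set $B=\infty$.
\item \textbf{$K$-step GDA} obtains $\theta_{t+1}$ from $\theta_t$ by $K\ge1$ steps of projected gradient ascent on $r_S(w_t,\cdot)$, with stepsize $\beta\le1/\ell$. We set $B=K\beta$.
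\end{itemize}
Plain \textbf{GDA} takes simultaneous projected steps of size $\eta$ in both variables. We write $\bar w=\avg w_t$. Our bounds are expressed through
\begin{equation}\label{eq:E}
\cE=G^2\Big(\eta\sqrt T+\frac{\eta T}n\Big)+GR\Big(\frac1{\sqrt n}+\frac1{\sqrt T}\Big),
\end{equation}
which does not involve $K$, $\beta$ or the dimensions.

\section{Generalization with an Unstable Maximizer}\label{sec:main}

Let $S^+$ be $S$ together with one more independent sample $z_{n+1}$. A superscript $+$ marks quantities computed from $S^+$. Proofs are in the appendix.

\subsection{The maximizer can overfit}

The following variant of the examples in \cite{SSSS,Feldman} shows what the analysis must allow for.

\begin{Example}\label{ex:overfit}
Let $d=2^n$, let $z$ be uniform on $\{0,1\}^d$, and let $\Theta$ be the probability simplex (a translation places $0$ in it). Take $f(w,\theta;z)=g(w;z)-\frac12\sum_jz(j)\theta(j)^2$ for any smooth convex $g$. With probability $(1-1/d)^{d-1}\ge1/e$, exactly one coordinate $j$ vanishes on all training points. The unique empirical best response is then the $j$-th vertex, whose population suboptimality is $\frac14-\frac1{4d}$. If also $z_{n+1}(j)=1$, the best response on $S^+$ gives that vertex weight at most $(n+1)/d$.
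\end{Example}

Thus the pair $(w,\theta)$ returned by GDMax is unstable and has constant primal-dual risk, for every stepsize. A guarantee must concern the minimizer alone, as the primal gap does.

\subsection{The minimizer is stable}

\begin{Theorem}\label{thm:stab}
Under Assumption~\ref{as}, GDMax and $K$-step GDA satisfy, for all $t\le T$,
\[
\big(\E\|w_t^+-w_t\|^2\big)^{1/2}\le 9e^{\rho\eta T}\cE/G .
\]
For GDMax, this statement assumes that the selection rule ignores the order of the sample.
\end{Theorem}

Here is the idea for exact GDMax. Replace each training loss by its tangent plane in $\theta$ at the best response. These planes lie above the losses, and their average has the same maximum over $\Theta$ as $r_S(w,\cdot)$. Let $\gamma$ measure how much their slopes change when one sample is added. We show that the new sample drives the two runs apart at rate $O((\epsilon+\gamma+n^{-1/2})/n)$, where $\epsilon$ is the current distance between the minimizers. On the other hand, any change of slope beyond $\epsilon$ reveals curvature between the two best responses, and this contributes a \emph{negative} term that is quadratic in the change. The quadratic term absorbs the linear one. The distance between the best responses is never needed.

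\subsection{Convex-concave case}

The general stability bound of \cite{OPZZ} loses a square root. We avoid this loss because the same tangent planes also bound the population primal risk.

\begin{Theorem}\label{thm:cc}
Under Assumption~\ref{as} with $\rho=0$, GDMax and $K$-step GDA satisfy
\[
\E\,\Delta(\bar w)\le\frac{M^2}{2\eta T}+\frac{R^2}{2BT}+125\,\cE .
\]
In particular, if $M\le R$, $T=n^2$, $\eta=R/(Gn^{3/2})$ and $B\ge\eta$, then $\E\,\Delta(\bar w)=O(GR/\sqrt n)$.
\end{Theorem}

No learner can improve on the order $n^{-1/2}$, even when $\Theta$ is a single point \cite{NY}. The bound \emph{decreases} with the number of ascent steps, so only the minimizer has to be stopped early.

\subsection{Nonconvex-concave case}

\begin{Theorem}\label{thm:nc}
Under Assumption~\ref{as}, run GDMax, or $K$-step GDA with $K\beta\ge1/\ell$, and output a uniformly random iterate among $w_0,\dots,w_{T-1}$. Then
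\[
\max\{\zeta^P_{gen},\ \zeta^{PG}_{gen}\}\le140\,e^{\rho\eta T}\cE .
\]
\end{Theorem}

An exponential factor is usual in nonconvex stability bounds \cite{HRS,OPZZ}. Here it involves only the training time $\eta T$ of the minimizer. For fixed $\eta T$ and $T\ge n$, the bound is $O(n^{-1/2})$.

\begin{Remark}[Capacities]\label{rem:cap}
Let $C_p$ and $C_e$ be the largest norms of a minimum-norm population and empirical best response, as in \cite{OPZZ}. For GDMax with minimum-norm best responses, Theorems~\ref{thm:cc} and~\ref{thm:nc} hold with $R=\max\{C_p,C_e\}$, even if $\Theta$ is unbounded. Indeed, intersecting $\Theta$ with the ball of this radius changes neither the primal risks nor the iterates. There is no conflict with the negative example in \cite[Section 4.1]{OPZZ}, whose domain and stepsize grow with $n$.
\end{Remark}

\section{Comparison of GDA and GDMax}\label{sec:comp}

Let $\cC$ be the class of problems, in all dimensions, that satisfy Assumption~\ref{as} with $\rho=0$ and $L=\ell=M=R=1$. The symbol $\asymp$ hides universal constants.

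\begin{Theorem}\label{thm:exact}
Let $n\ge2048$ and $T\ge2$. For exact GDMax and every $\eta>0$,
\[
\sup_{\cC}\ \E\,\Delta(\bar w)\asymp\min\Big\{1,\ \frac1{\eta T}+\frac{\eta T}n+\eta\sqrt T\Big\}.
\]
For GDA and every $0<\eta\le T^{-1/2}$,
\[
\sup_{\cC}\ \E\,\Delta(\bar w)\asymp\min\Big\{1,\ \frac1{\eta T}+\frac{\eta T}n\Big\}.
\]
\end{Theorem}

The upper bound for GDA follows readily from the method of \cite{Lei}, and we include it to complete the comparison. The best stepsizes in these ranges give
\[
n^{-1/2}+T^{-1/4}\quad\text{for GDMax},\qquad n^{-1/2}+T^{-1/2}\quad\text{for GDA}.
\]
Both reach the optimal rate, GDA after order $n$ iterations and GDMax after order $n^2$. With the customary tuning $T=n$ and $\eta=n^{-1/2}$, GDA is optimal while GDMax can have a constant primal gap.

\subsection{The term $\eta\sqrt T$}

This term arises because the best response can jump at every iteration. It does not depend on how ties are broken.

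\begin{Proposition}\label{prop:jump}
For all $n\ge1$, $T\ge2$ and $\eta>0$, there is a problem in $\cC$ on which the following holds with probability at least $1/2$. Every best response met by exact GDMax is unique, and $\Delta(\bar w)\ge\min\{1,\eta\sqrt T\}/800$.
\end{Proposition}

\subsection{The term $\eta T/n$}

This term is paid by every learner that makes the empirical primal gap small.

\begin{Proposition}\label{prop:all}
For every integer $1\le k\le n/2048$, there is a problem in $\cC$, affine in each player, such that with probability at least $1/2$ every $w\in W$ satisfies
\[
\Delta_S(w)\le\frac1{1024\sqrt{nk}}\quad\Longrightarrow\quad\Delta(w)\ge\frac1{50}\sqrt{\frac kn}.
\]
\end{Proposition}

\subsection{The role of capacity}

Theorem~\ref{thm:exact} concerns the worst case at a fixed radius. Ozdaglar et al.\ \cite{OPZZ} observed that GDA can also gain on individual problems with $C_e\gg C_p$. The next variant of their example shows that no tuning of GDMax removes this effect.

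\begin{Example}\label{ex:cap}
Let $1\le R\le\sqrt n$, $W=[0,1]$ and $\Theta=[0,R]$. Let $z$ be a uniform sign, and take
\[
f(w,\theta;z)=\theta\Big(z-\frac{1-w}{2\sqrt n}\Big)-\frac{Rw}{4\sqrt n}.
\]
Then $G\le3$, $C_p=0$ and $C_e=R$. Exact GDMax has $\E\Delta(\bar w)\ge R/(50\sqrt n)$ for all $\eta$ and $T$. GDA with $T=n$ and $\eta=n^{-1/2}$ has $\E\Delta(\bar w)\le4/\sqrt n$. Hence $C_e$ cannot be dropped from Remark~\ref{rem:cap}.
\end{Example}

\section{Conclusions}

On smooth problems with a concave inner maximization of bounded capacity, a fully trained maximizer may overfit while the minimizer generalizes. In the convex-concave case the resulting rate is optimal, and GDMax differs from GDA in the worst case only by the term $\eta\sqrt T$. Our guarantees are in expectation and for full-batch updates, and the constructions in Propositions~\ref{prop:jump} and~\ref{prop:all} have very high dimension. We leave open the rate of GDMax for nonsmooth losses, and the extension to the nonconcave discriminators used in practice.

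\appendix

\section{Existing Related Results}

We use three standard facts. If $\phi$ is concave on $\R^d$ with $1$-Lipschitz gradient, then \cite[Theorem 2.1.5]{Nesterov}
\begin{equation}\label{eq:coco}
\phi(v)\le\phi(x)+\ip{\nabla\phi(x)}{v-x}-\tfrac12\|\nabla\phi(v)-\nabla\phi(x)\|^2 .
\end{equation}
If $\phi$ is concave with $\ell$-Lipschitz gradient, $\beta\le1/\ell$ and $x'=P_\Theta(x+\beta\nabla\phi(x))$, then \cite[Lemma 2.3]{BT}
\begin{equation}\label{eq:pg}
\phi(v)-\phi(x')\le\frac{\|x-v\|^2-\|x'-v\|^2}{2\beta}\qquad(v\in\Theta).
\end{equation}
If $X$ is closed and convex, $x_0=0\in X$, $x_{t+1}=P_X(x_t-\eta h_t)$ and $\|h_t\|\le1$, then \cite{Zink}
\begin{equation}\label{eq:ogd}
\avg\ip{h_t}{x_t-x}\le\frac{\|x\|^2}{2\eta T}+\frac\eta2\qquad(x\in X).
\end{equation}

\section{Proofs in Section~\ref{sec:main}}

\paragraph{Normalization.}
Replace $f(w,\theta;z)$ by $f(Rw,R\theta;z)/(GR)$, divide both domains by $R$, and multiply both stepsizes by $G/R$. This rescales the iterates by $1/R$ and preserves $\rho\eta T$ and $\beta\ell$. We may therefore assume that $L,\ell,\rho\le1$ and $R=1$, that GDMax has inner accuracy $\eta$, and that
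\[
\cE=\eta\sqrt T+\tau/n+n^{-1/2}+T^{-1/2},\qquad \tau:=\eta T .
\]
Expanding the square gives
\begin{equation}\label{eq:Esq}
\cE^2\ge\eta^2T+\tau^2/n^2+1/n+1/T+2\eta+2\tau n^{-3/2}.
\end{equation}

\paragraph{Symmetry.}
We condition on the internal randomness of the selection rule. For Theorems~\ref{thm:cc} and~\ref{thm:nc} we may assume that the learner ignores the order of the sample. To see this, attach an independent uniform tag to each sample and sort by tags before running the learner. This leaves the joint law of the empirical distribution and the iterates unchanged. On datasets of size $n+1$ we may use any admissible rule that ignores the order.

We write $f_j=f(\cdot,\cdot;z_j)$ and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$.

\subsection{Vectors that are stable on the training points}

\begin{Lemma}\label{lem:conc}
Let $g(z;U)$ be a vector of norm at most $1$, defined for unordered datasets $U$ of size $n-1$ or $n$. Put
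\[
g_j=g(z_j;S\setminus z_j),\qquad g_j^+=g(z_j;S^+\setminus z_j),\qquad \bar g^+=\frac1{n+1}\sum_{j\le n+1}g_j^+,
\]
and let $\gamma=\|g_1^+-g_1\|_{L^2}$. Then $\big\|\E[g^+_{n+1}\mid S]-\bar g^+\big\|_{L^2}\le n^{-1/2}+3\gamma$.
\end{Lemma}

\begin{proof}
Let $\mu(U)=\E_zg(z;U)$, so that $\E[g^+_{n+1}\mid S]=\mu(S)$. Let $U_j$ and $U_{ij}$ be $S^+$ with the indicated samples removed. For $i\ne j$ define
\[
X_j=g(z_j;U_j)-\mu(U_j),\qquad X_j^i=g(z_j;U_{ij})-\mu(U_{ij}).
\]
Both have mean zero in $z_j$ given all other samples, and $X_j^i$ does not depend on $z_i$. Hence $\ip{X_i}{X_j^i}$, $\ip{X_i^j}{X_j}$ and $\ip{X_i^j}{X_j^i}$ have mean zero. Centering does not increase second moments, so $\|X_j\|_{L^2}\le1$ and $\|X_j-X_j^i\|_{L^2}\le\gamma$. It follows that
\[
\E\ip{X_i}{X_j}=\E\ip{X_i-X_i^j}{X_j-X_j^i}\le\gamma^2 .
\]
The average of the $X_j$ therefore has $L^2$ norm at most $n^{-1/2}+\gamma$.

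By Jensen's inequality, $\|\mu(U_j)-\mu(U_{ij})\|_{L^2}\le\gamma$. Passing through $U_{j,n+1}$ gives $\|\mu(U_j)-\mu(S)\|_{L^2}\le2\gamma$. Finally, $\bar g^+-\mu(S)$ is the average over $j$ of $X_j+\mu(U_j)-\mu(S)$.
\end{proof}

\subsection{Comparing one step on $S$ and on $S^+$}

Suppose a rule assigns to each unordered dataset $U$ of size $n$ or $n+1$ a point $(w,\theta)\in W\times\Theta$ and a bounded vector $p$. Define
\begin{equation}\label{eq:xi}
h=\nabla_wr_U(w,\theta),\qquad
\xi=\max_{v\in\Theta}\big\{r_U(w,v)-r_U(w,\theta)-\ip p{v-\theta}\big\}\ge0 .
\end{equation}
For exact GDMax we will take $p=0$, so that $\xi=0$. As before, unmarked symbols refer to $S$ and symbols marked $+$ refer to $S^+$.

\begin{Lemma}\label{lem:key}
Let $\epsilon=\|w^+-w\|_{L^2}$ and $\bar\xi=\E[\xi+\xi^+]$. There is a number $b\ge0$ such that
\begin{equation}\label{eq:drift}
\E\big[\ip{h^+-h}{w-w^+}+\ip{p^+-p}{\theta^+-\theta}\big]\le\rho\epsilon^2+2\bar\xi+\frac{5\epsilon}n+\frac{15}{n^{3/2}}-\frac{b^2}4,
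\end{equation}
and such that every $\Theta$-valued function $v$ of $S$ satisfies
\begin{equation}\label{eq:transfer}
\E\,r(w,v)\le\E\big[r_{S^+}(w^+,\theta^+)+\ip{p^+}{v-\theta^+}\big]+\omega,
\end{equation}
where $\omega=\bar\xi+3\sqrt{2\bar\xi}+4\epsilon+3b+n^{-1/2}$.
\end{Lemma}

\begin{proof}
\textbf{Step 1: tangent planes.}
For a dataset $U$, let $\tilde\theta$ be the minimum-norm maximizer in \eqref{eq:xi}. For each sample $z_j$ of $U$, put
\[
g_j=\nabla_\theta f_j(w,\tilde\theta),\qquad a_j(v)=f_j(w,\tilde\theta)+\ip{g_j}{v-\tilde\theta}.
\]
Let $\bar g$ and $\bar a$ be their averages over $U$. By \eqref{eq:coco},
\begin{equation}\label{eq:plane1}
f_j(w,v)\le a_j(v)-\tfrac12\|\nabla_\theta f_j(w,v)-g_j\|^2 .
\end{equation}
Optimality of $\tilde\theta$ gives $\ip{\bar g-p}{v-\tilde\theta}\le0$ for $v\in\Theta$. Therefore
\begin{equation}\label{eq:plane2}
\bar a(v)\le r_U(w,\tilde\theta)+\ip p{v-\tilde\theta}=r_U(w,\theta)+\ip p{v-\theta}+\xi\qquad(v\in\Theta).
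\end{equation}

\textbf{Step 2: stability of the slopes.}
Define
\[
b=\|\nabla_\theta f_1(w,\theta^+)-g_1\|_{L^2}.
\]
Apply \eqref{eq:plane1} and \eqref{eq:plane2} on $S^+$ with $v=\theta^+$, and average over $j$. By exchangeability, $\E\|\nabla_\theta f_1(w^+,\theta^+)-g_1^+\|^2\le2\bar\xi$. Smoothness and the triangle inequality then give
\[
\|g_1^+-g_1\|_{L^2}\le\sqrt{2\bar\xi}+\epsilon+b .
\]
Let $v\in\Theta$ be a function of $S$. We have $a_j^+(v)=a_j^+(0)+\ip{g_j^+}v$, and $\E a_j^+(0)$ does not depend on $j$. Since $\|v\|\le1$, Lemma~\ref{lem:conc} yields
\begin{equation}\label{eq:Gamma}
\big|\E[a^+_{n+1}(v)-\bar a^+(v)]\big|=\big|\E\ip{\E[g^+_{n+1}\mid S]-\bar g^+}{v}\big|\le\Gamma,
\end{equation}
where $\Gamma=n^{-1/2}+3\big(\sqrt{2\bar\xi}+\epsilon+b\big)$.

\textbf{Step 3: proof of \eqref{eq:transfer}.}
The sample $z_{n+1}$ is independent of $(w,v)$. Using Lipschitz continuity, \eqref{eq:plane1} and \eqref{eq:Gamma} in turn,
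\[
\E\,r(w,v)=\E f_{n+1}(w,v)\le\E f_{n+1}(w^+,v)+\epsilon\le\E a^+_{n+1}(v)+\epsilon\le\E\bar a^+(v)+\epsilon+\Gamma .
\]
Now apply \eqref{eq:plane2} on $S^+$.

\textbf{Step 4: proof of \eqref{eq:drift}.}
By weak convexity in $w$, the left side of \eqref{eq:drift} is at most $\rho\epsilon^2+\E[I+II]$, where
\begin{align*}
I&=r_S(w^+,\theta)-r_{S^+}(w^+,\theta^+)-\ip{p^+}{\theta-\theta^+},\\
II&=r_{S^+}(w,\theta^+)-r_S(w,\theta)-\ip p{\theta^+-\theta}.
\end{align*}
For the first term, \eqref{eq:plane1} on $S^+$ gives
\[
r_S(w^+,\theta)\le\frac1n\sum_{j\le n}a_j^+(\theta)=\bar a^+(\theta)+\frac{\bar a^+(\theta)-a^+_{n+1}(\theta)}n .
\]
Since $\theta$ is a function of $S$, \eqref{eq:plane2} and \eqref{eq:Gamma} imply $\E I\le\E\xi^++\Gamma/n$.

For the second term, note that $r_{S^+}-r_S=(f_{n+1}-r_S)/(n+1)$ is $(2/n)$-Lipschitz. By exchangeability its value at $(w^+,\theta^+)$ has mean zero. Hence $\E r_{S^+}(w,\theta^+)\le\E r_S(w,\theta^+)+2\epsilon/n$. Next apply \eqref{eq:plane1} and \eqref{eq:plane2} on $S$ with $v=\theta^+$. The $n$ squared norms that appear all have mean $b^2$, so
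\[
\E\,II\le\E\xi+2\epsilon/n-b^2/2 .
\]
Adding the two bounds gives
\[
\E[I+II]\le\bar\xi+\frac{5\epsilon}n+\frac1{n^{3/2}}+\frac{3\sqrt{2\bar\xi}}n+\frac{3b}n-\frac{b^2}2 .
\]
It remains to use $3\sqrt{2\bar\xi}/n\le\bar\xi+9/(2n^2)$ and $3b/n\le b^2/4+9/n^2$.
\end{proof}

\subsection{The inner loop}

We apply Lemma~\ref{lem:key} at time $t$ to $(w_t,\theta_{t+1},p_t)$, where $p_t=(\theta_{t+1}-\theta_t)/B$. For GDMax this means $p_t=0$. The associated quantities receive the subscript $t$. The next lemma says that a whole inner loop acts as one approximate proximal step, with a total error independent of $K$ and $\beta$.

\begin{Lemma}\label{lem:inner}
On every dataset $U$, we have $\sum_{t<T}\xi_t\le1+2\tau$. For $K$-step GDA we also have $\frac B2\sum_{t<T}\|p_t\|^2\le1+2\tau$.
\end{Lemma}

\begin{proof}
For GDMax, $\xi_t\le\eta$ by definition. For $K$-step GDA, let $\phi=r_U(w_t,\cdot)$ and let $\theta_t=x_0,\dots,x_K=\theta_{t+1}$ be the inner iterates. Taking $v=x_k$ in \eqref{eq:pg} gives $\phi(x_{k+1})-\phi(x_k)\ge\|x_{k+1}-x_k\|^2/(2\beta)$. Thus $\phi(x_k)$ is nondecreasing, and by Cauchy--Schwarz
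\[
\tfrac B2\|p_t\|^2=\frac{\|x_K-x_0\|^2}{2K\beta}\le\phi(x_K)-\phi(x_0).
\]
Averaging \eqref{eq:pg} over the inner steps gives, for all $v\in\Theta$,
\[
\phi(v)-\phi(x_K)\le\frac{\|x_0-v\|^2-\|x_K-v\|^2}{2B}=\ip{p_t}{v-x_K}+\tfrac B2\|p_t\|^2 .
\]
Hence $\xi_t\le\frac B2\|p_t\|^2\le r_U(w_t,\theta_{t+1})-r_U(w_t,\theta_t)$. The right sides sum to
\[
r_U(w_T,\theta_T)-r_U(0,0)+\sum_{t<T}\big[r_U(w_t,\theta_{t+1})-r_U(w_{t+1},\theta_{t+1})\big].
\]
This is at most $(\tau+1)+\tau$, because $\|w_{t+1}-w_t\|\le\eta$ and $\|\theta_T\|\le1$.
\end{proof}

Together with \eqref{eq:Esq}, the lemma gives
\begin{equation}\label{eq:xiavg}
\avg\bar\xi_t\le\frac2T+4\eta\le\min\{2\cE^2,4\cE\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:stab}}

Let $\Phi_t=\epsilon_t^2+\frac\eta B\E\|\theta_t^+-\theta_t\|^2$, where the last term is absent for GDMax. Then $\Phi_0=0$. Since projection is nonexpansive,
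\[
\|w^+_{t+1}-w_{t+1}\|^2\le\|w_t^+-w_t\|^2+2\eta\ip{h_t^+-h_t}{w_t-w_t^+}+4\eta^2 .
\]
For finite $B$, the inequality $\|x\|^2-\|y\|^2\le2\ip{x-y}x$ gives
\[
\|\theta^+_{t+1}-\theta_{t+1}\|^2\le\|\theta_t^+-\theta_t\|^2+2B\ip{p_t^+-p_t}{\theta^+_{t+1}-\theta_{t+1}} .
\]
Combining these with \eqref{eq:drift}, we obtain for both learners
\begin{equation}\label{eq:rec}
\Phi_{t+1}+\frac\eta2b_t^2\le\Phi_t+2\eta\Big(\rho\epsilon_t^2+2\bar\xi_t+\frac{5\epsilon_t}n+\frac{15}{n^{3/2}}\Big)+4\eta^2 .
\end{equation}
Since $\epsilon_t^2\le\Phi_t$ and $10\eta\epsilon_t/n\le\epsilon_t^2/T+25\eta^2T/n^2$, it follows that
\[
\Phi_{t+1}\le\Big(1+2\eta\rho+\frac1T\Big)\Phi_t+4\eta\bar\xi_t+\frac{25\eta^2T}{n^2}+\frac{30\eta}{n^{3/2}}+4\eta^2 .
\]
By \eqref{eq:xiavg} and \eqref{eq:Esq}, the additive terms sum to at most
\[
8\eta+20\eta^2T+25\tau^2/n^2+30\tau n^{-3/2}\le25\,\cE^2 .
\]
Thus $\Phi_t\le25e^{1+2\rho\tau}\cE^2$. Writing $\nu=e^{\rho\tau}\cE$, we conclude that $\epsilon_t\le9\nu$ for all $t\le T$. \qed

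\subsection{Proof of Theorems~\ref{thm:cc} and~\ref{thm:nc}}

\textbf{Step 1: the average of $\omega_t$.}
Sum \eqref{eq:rec} over $t$, and use $\epsilon_t\le9\nu$, $\rho\le1$, \eqref{eq:Esq} and \eqref{eq:xiavg}. This gives
\[
\avg b_t^2\le4(81+4+45+15)\nu^2+8\eta\le(25\nu)^2 .
\]
By Jensen's inequality and \eqref{eq:xiavg},
\begin{equation}\label{eq:omega}
\avg\omega_t\le(4+6+36+75+1)\nu=122\nu .
\end{equation}

\textbf{Step 2: the empirical primal risk at the optimum.}
Let $w^*$ minimize $r(w)$, and let $\theta^*$ maximize $r(w^*,\cdot)$. By concavity and the optimality of $\theta^*$, every $v\in\Theta$ satisfies
\[
r_S(w^*,v)\le r_S(w^*,\theta^*)+\ip{\nabla_\theta r_S(w^*,\theta^*)-\nabla_\theta r(w^*,\theta^*)}{v-\theta^*}.
\]
The gradient difference has $L^2$ norm at most $n^{-1/2}$. Hence
\begin{equation}\label{eq:pme}
\E\,r_S(w^*)\le r(w^*)+2/\sqrt n,
\end{equation}
and the same holds for $S^+$. Up to the constant, this is the bound on the Primal Min Error in \cite{OPZZ}.

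\textbf{Step 3: Theorem~\ref{thm:cc}.}
Here $\nu=\cE$. Let $v$ be the minimum-norm maximizer of $r(\bar w,\cdot)$, which is a function of $S$. By convexity, $r(\bar w)\le\avg r(w_t,v)$. For finite $B$,
\[
\sum_{t<T}\ip{p_t^+}{v-\theta^+_{t+1}}\le\sum_{t<T}\frac{\|v-\theta_t^+\|^2-\|v-\theta^+_{t+1}\|^2}{2B}\le\frac1{2B},
\]
and for GDMax the sum vanishes. By convexity and \eqref{eq:ogd},
\[
\avg r_{S^+}(w_t^+,\theta^+_{t+1})\le r_{S^+}(w^*)+\frac{M^2}{2\tau}+\frac\eta2 .
\]
Average \eqref{eq:transfer} over $t$, and insert these bounds, \eqref{eq:omega} and \eqref{eq:pme}. We get
\[
\E\,r(\bar w)\le r(w^*)+\frac{M^2}{2\tau}+\frac1{2BT}+\frac\eta2+\frac2{\sqrt n}+122\,\cE .
\]
Undoing the normalization proves the theorem.

\textbf{Step 4: Theorem~\ref{thm:nc}.}
Apply \eqref{eq:transfer} at time $t$, with $v$ the minimum-norm maximizer of $r(w_t,\cdot)$. By exchangeability,
\[
\E\,r_{S^+}(w_t^+,\theta^+_{t+1})=\E\,r_S(w_t^+,\theta^+_{t+1})\le\E\,r_S(w_t)+\epsilon_t .
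\]
Therefore $\E[r(w_t)-r_S(w_t)]\le\epsilon_t+2\E\|p_t^+\|+\omega_t$. We have $B\ge1$ after normalization, so Lemma~\ref{lem:inner} gives $\avg\|p_t^+\|^2\le2\cE^2$. Averaging over $t$ yields $\zeta^P_{gen}\le(9+3+122)\nu$. Finally, \eqref{eq:pme} gives $\zeta^{PG}_{gen}\le\zeta^P_{gen}+2/\sqrt n\le136\nu$. \qed

\section{Proofs in Section~\ref{sec:comp}}

\subsection{Proof of Proposition~\ref{prop:jump}}

Let $d=2^n$, let $z$ be uniform on $\{0,1\}^d$, and let $\bar z$ be the sample mean. Vectors are indexed by $(j,k)\in[d]\times[T]$. Let $W$ be the unit ball, and let $\Theta$ consist of the pairs $(q,y)$ with $q\ge0$, $\sum q_{jk}\le\frac12$ and $\|y\|\le\frac12$. Fix distinct numbers $c_{jk}\in(0,\frac1{2n})$, put $s=\min\{1,1/(\eta\sqrt T)\}$, and define
\[
4f(w,(q,y);z)=\sum_{j,k}q_{jk}\big[\kappa(c_{jk}-z(j))-sw_{jk}\big]+\sum_{j,k}z(j)\,y_{jk}w_{jk}-\kappa\|y\|^2 .
\]
Here $0<\kappa<\min\{(dT)^{-1/2},\ \eta s^2/8,\ \eta s\sqrt T/46\}$. The gradients of $f$ in $w$, $q$ and $y$ have norms at most $\frac14$, $\frac12$ and $\frac12$. Its Hessian has norm at most $(\sqrt2+2)/4$. So the problem is in $\cC$.

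With probability at least $1-1/e$, the set $J=\{j:\bar z(j)=0\}$ is nonempty. On this event we claim that $w_t$ is $\eta s/8$ times a sum of $t$ distinct basis vectors indexed in $J\times[T]$.

Suppose this holds at some $t<T$. The second sum then vanishes in $r_S(w_t,\cdot)$, so the unique best $y$ is $0$. The coefficient of $q_{jk}$ is negative if $j\notin J$, and also if $(j,k)$ has already been used. The remaining coefficients are positive and distinct, and there is at least one. Hence the unique best $q$ is half of an unused basis vector. The descent step adds $\eta s/8$ to that coordinate. No projection occurs, because $\eta s\sqrt T\le1$. This proves the claim.

Since $\sum_{i<T}(i/T)^2\ge T/8$ for $T\ge2$, we get $\|\bar w\|\ge\eta s\sqrt T/23$. In the population $\E z(j)=\frac12$, so $r(0)=0$. The choice $q=0$, $y=\bar w/(2\|\bar w\|)$ now gives
\[
\Delta(\bar w)\ge r(\bar w)\ge\frac{\|\bar w\|-\kappa}{16}\ge\frac{\eta s\sqrt T}{736}=\frac{\min\{1,\eta\sqrt T\}}{736}.
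\]
This proves the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:all}}

We build a linear system whose empirical version has a solution supported on subsets of the sample. A small reward draws every approximate empirical minimizer toward this solution, which violates the population system.

\textbf{Step 1: construction.}
Let $m=1024k\le n/2$ and $N=2500n^2$, and let $z$ be uniform on $[N]$. The coordinates of $w$ are indexed by the sets $A\subset[N]$ with $|A|\le m$. Those of $\theta$ are indexed by the nonempty such sets. Both domains are unit balls. Put
\[
H=\sum_{j=0}^m(j+1)^{-1/2},\qquad \alpha_j=\frac{(j+1)^{-1/4}}{\sqrt H},\qquad \lambda_j=\frac{\sqrt{j(n-j+1)}}n,\qquad \delta=\frac1{4\sqrt{nm}} .
\]
Then $\sum_{j=0}^m\alpha_j^2=1$ and $\sqrt m\le H\le\sqrt{8m}$. For $1\le j\le m$ we have $j/(2n)\le\lambda_j^2\le\frac12$, and $c_j:=\lambda_j\alpha_{j-1}/\alpha_j$ lies in $[\lambda_j,1]$. Also
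\begin{equation}\label{eq:sigma}
\delta/\alpha_0=\delta\sqrt H\le\frac{(8/m)^{1/4}}{4\sqrt n}\le\frac{0.075}{\sqrt n}.
\end{equation}
For nonempty $A$, define $(\Lambda w)_A=c_{|A|}w_A$ and $(J_zw)_A=\mathbf 1[z\in A]\,w_{A\setminus\{z\}}$. Let
\[
4f(w,\theta;z)=\ip\theta{(\Lambda-J_z)w}-(\delta/\alpha_0)\,w_\emptyset .
\]
Since $\|\Lambda\|,\|J_z\|\le1$, the problem is in $\cC$.

\textbf{Step 2: the empirical problem.}
With probability at least $1-n^2/(2N)\ge\frac12$ the samples are distinct. Assume this, and let $J_S=\frac1n\sum_iJ_{z_i}$. Let $D_j$ be the indicator vector of the $j$-element subsets of $S$, scaled to unit norm. Counting subsets gives
\[
J_SD_{j-1}=\lambda_jD_j,\qquad J_S^\top D_j=\lambda_jD_{j-1}\qquad(1\le j\le m),
\]
while $J_SD_m=0$. The unit vector $u=\sum_{j=0}^m\alpha_jD_j$ therefore satisfies $(\Lambda-J_S)u=0$, and so $4r_S(u)=-\delta$.

Define $y=\sum_{j=1}^my_jD_j$ by
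\[
\lambda_j\alpha_{j-1}y_j=-\delta\sum_{i=j}^m\alpha_i^2 .
\]
Then $\|y\|^2\le\delta^2\sum_{j=1}^m(2n/j)H\sqrt j\le2n\delta^2H^2\le1$, so $y\in\Theta$. Set $y_{m+1}=0$. For $j\ge1$, the coefficient of $D_j$ in $(\Lambda-J_S)^\top y$ is $c_jy_j-\lambda_{j+1}y_{j+1}=-\delta\alpha_j$. The coefficient of $D_0$ is $-\lambda_1y_1=\delta/\alpha_0-\delta\alpha_0$. Thus
\[
(\Lambda-J_S)^\top y=(\delta/\alpha_0)D_0-\delta u .
\]
It follows that $4r_S(w)\ge4r_S(w,y)=-\delta\ip uw$, and hence $\Delta_S(w)\ge\frac\delta4(1-\ip uw)$. If $\Delta_S(w)\le\delta/8=1/(1024\sqrt{nk})$, we conclude that $\ip uw\ge\frac12$.

\textbf{Step 3: the population problem.}
The part of $u$ on sets of size less than $k$ has squared norm at most $2\sqrt k/H\le\frac1{16}$. So if $\ip uw\ge\frac12$, the part of $w$ on sets of size at least $k$ has norm at least $\frac14$. This gives $\|\Lambda w\|\ge\sqrt{k/(32n)}$.

Let $\bar J=\E_zJ_z$. By Cauchy--Schwarz,
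\[
\|\bar Jw\|^2=\frac1{N^2}\sum_A\Big(\sum_{z\in A}w_{A\setminus\{z\}}\Big)^2\le\frac mN\|w\|^2\le\frac{(0.015)^2}n .
\]
Using $r(0)=0$ and \eqref{eq:sigma}, we obtain
\[
4\Delta(w)\ge4r(w)\ge\|\Lambda w\|-\|\bar Jw\|-\delta/\alpha_0\ge(0.176-0.015-0.075)\sqrt{k/n}.
\]
This proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Write $\tau=\eta T$. On $\cC$ we always have $\Delta\le2$. By the inequality of arithmetic and geometric means, $n^{-1/2}\le1/\tau+\tau/n$ and $T^{-1/2}\le T^{-1/4}\le1/\tau+\eta\sqrt T$. The upper bound for GDMax therefore follows from Theorem~\ref{thm:cc}.

\textbf{Upper bound for GDA.}
Let $x=(w,\theta)$ and $F(x;z)=(\nabla_wf,-\nabla_\theta f)$, with population and empirical means $F(x)$ and $F_S(x)$. These maps are monotone, $1$-Lipschitz and bounded by $1$. Hence
\[
\|x^+_{t+1}-x_{t+1}\|\le\sqrt{1+\eta^2}\,\|x_t^+-x_t\|+2\eta/n .
\]
Since $\eta^2T\le1$, this gives $\|x_t^+-x_t\|\le\gamma_0:=4\tau/n$.

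Apply Lemma~\ref{lem:conc} with $g_j=F(x_t;z_j)$, for which $\gamma\le\gamma_0$. The vector $\E[g^+_{n+1}\mid S]$ is within $\gamma_0$ of $F(x_t)$, and $\bar g^+$ is within $\gamma_0+2/n$ of $F_S(x_t)$. Thus
\[
\E\|F(x_t)-F_S(x_t)\|\le20\tau/n+3/\sqrt n .
\]
By convexity and concavity, $\Delta(\bar w)\le\max_{x\in W\times\Theta}\avg\ip{F(x_t)}{x_t-x}$, and likewise for $\Delta_S$ and $F_S$. Now \eqref{eq:ogd} and $\eta\le1/\tau$ give
\begin{equation}\label{eq:emp}
\Delta_S(\bar w)\le2/\tau,
\end{equation}
as well as $\E\Delta(\bar w)\le2/\tau+2\sqrt2\,(20\tau/n+3/\sqrt n)$.

\textbf{Lower bounds.}
It suffices to obtain each term, truncated at $1$, on a separate problem.

For $1/\tau$, take $W=[0,1]$, $\Theta=\{0\}$ and $f=-aw$ with $a=\min\{1,1/(2\tau)\}$. Both learners have $\bar w\le\frac12$, so $\Delta(\bar w)\ge a/2$.

For $\eta\sqrt T$, use Proposition~\ref{prop:jump}. This also settles GDMax when $\eta^2T>1$.

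For $\tau/n$, we may now assume $\eta^2T\le1$. Exact GDMax is the projected subgradient method on $r_S(w)$, so by \eqref{eq:ogd} it also satisfies \eqref{eq:emp}. Let
\[
k=\big\lfloor\min\{\tau^2/(2048^2n),\ n/2048\}\big\rfloor .
\]
If $k\ge1$, then $2/\tau\le1/(1024\sqrt{nk})$. Proposition~\ref{prop:all} gives $\E\Delta(\bar w)\ge\frac1{100}\sqrt{k/n}$ for both learners, which has order $\min\{1,\tau/n\}$. If $k=0$, then $\tau/n<2048^2/\tau$, and the first example suffices. \qed

\subsection{Analysis of Example~\ref{ex:cap}}

The point $\theta=0$ is a population best response to every $w$. Hence $C_p=0$ and $\Delta(w)=R(1-w)/(4\sqrt n)$.

Let $\bar z$ be the sample mean. Since $\E[n\bar z^2]=1$ and $\E[n^2\bar z^4]\le3$, the Paley--Zygmund inequality and symmetry give $\Pr(\bar z>1/(2\sqrt n))\ge3/32$. On this event the unique empirical best response is always $R$, and $\nabla_wr_S(w,R)>0$. So exact GDMax never leaves $w=0$, which proves the lower bound.

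For GDA with $T=n$ and $\eta=n^{-1/2}$, we have $\theta_t\le\sqrt n|\bar z|$ for all $t\le T$. By Markov's inequality, $\sqrt n|\bar z|>R/4$ has probability at most $4/R$. This event contributes at most $1/\sqrt n$ to $\E\Delta(\bar w)$. Outside it, $w_t$ increases by at least $R/(8n)$ per step until it reaches $1$, and then stays there. Hence $1-\bar w\le9/R$ and $\Delta(\bar w)\le9/(4\sqrt n)$. Adding the two contributions gives $\E\Delta(\bar w)\le4/\sqrt n$. \qed

\end{document}
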